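# Asymptotically Sharp Limits for Robust Multivariable Reaching Time Sliding Mode Control Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the reaching time design of Geromel, Hsu and Nunes can be improved in the worst case. The constant uncertain input matrix ranges over a polytope with singular values in $[1/\kappa,1]$, the control has norm at most one, and the disturbance has norm at most $\delta$. For over-actuated systems with $\delta<2\kappa^{-2}-1$, the best reaching time per unit initial distance that laws $u=K\varphi(\sigma)$, with one component of $\varphi$ per state, can guarantee tends to $1/(2\kappa^{-2}-1-\delta)$ as the numbers of states and redundant inputs grow. Unit Vector Control (UVC) with a quadratic Lyapunov function attains this value. For every $\kappa>\sqrt2$, some plants are stabilized by no such law. For square systems, common quadratic Lyapunov functions meet the same barrier, but UVC can cross it. If the vertices are low-rank perturbations of a nominal matrix, the dimension is large and $\delta$ is small, a constant gain achieves time $O(\kappa^7 2^{\pi\kappa})$. The constant $\pi$ in the exponent cannot be lowered.

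## I. Introduction

This paper starts from the questions that close [1]. There, robust gains for Variable Structure Control (VSC) and UVC are designed by minimizing a reaching time estimate subject to Linear Matrix Inequalities (LMIs). The authors ask for less restrictive Lyapunov functions for VSC, and for a theoretical explanation of the accuracy of their quadratic UVC estimate.

The closest related work is [2], which gives other LMIs for the same plant without disturbance. Both papers build on the diagonal Lyapunov function of [3] and the unit vector law of [4]. Their conditions are sufficient, and the estimates of [1] are proved exact only for known scalar plants. To our knowledge, no matching multivariable lower bound has been published.

We measure a plant by the ratio $\kappa$ between the largest and smallest singular values over its polytope, and take the worst case over initial conditions. The answer depends on whether there are redundant inputs.

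For over-actuated plants, the quadratic UVC estimate is minimax optimal among all laws of the form considered in [1], in the limit of many states and many redundant inputs. The LMIs are feasible whenever $\kappa\le\sqrt2$. No Lyapunov function and no switching function can raise this dimension-free threshold.

For square plants the LMIs have the same threshold, but a large improvement is possible. With low-rank vertex perturbations, large dimension and small disturbance, a constant UVC gain exists for every $\kappa$, and the best reaching time that can be guaranteed is $2^{(\pi+o(1))\kappa}$. Any square polytope of nonsingular matrices can be brought into this class by adding integrators to the controller.

Several ingredients are classical. The first construction uses two incoherent bases, as in [5]. Stabilization by separated time scales goes back to [6], and the geometric pole spacing follows the constant-phase loops of [7], [8]. Random subspaces are used as in [9]. The use of conformal maps and the hyperbolic metric to limit robust stabilization is due to Khargonekar and Tannenbaum [10]. The main new device is to place small uncertainty segments in many nearly orthogonal subspaces. Their convex hull stays well conditioned, while a single gain cannot adapt to all of them.

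Section II states the problem. Sections III and IV treat over-actuated and square systems. Section V gives two examples and Section VI concludes.

### A. Notation

The Euclidean and induced norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, expectation $\mathbf E$ and the imaginary unit $\mathrm i$. We put $x_+=\max\{x,0\}$ and $1/0=\infty$. Constants in $O(\cdot)$ are absolute unless stated otherwise. Solutions are those of Filippov.

We use Lévy's inequality [11, Thm. 5.1.4]: a 1-Lipschitz function of a uniform unit vector in $\mathbb R^n$ deviates from its mean by more than $t$ with probability at most $2e^{-c_0nt^2}$, where $c_0>0$ is absolute.

## II. Problem Statement

As in [1], the closed loop is
$$\dot\sigma=Bu+f(t),\qquad u=K\varphi(\sigma), \tag{1}$$
with $\sigma\in\mathbb R^n$, $K\in\mathbb R^{m\times n}$, $m\ge n$ and $\varphi:\mathbb R^n\to\mathbb R^n$ measurable. VSC uses $\varphi=\operatorname{sign}$ and UVC uses $\varphi(\sigma)=\sigma/\|\sigma\|$. We assume the following.

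i) The constant matrix $B$ belongs to a polytope $\mathbb B=\operatorname{co}\{B_i\}$ with $N$ vertices, which is *$\kappa$-conditioned*:
$$\kappa^{-1}\|p\|\le\|B^Tp\|\le\|p\|,\qquad B\in\mathbb B,\ p\in\mathbb R^n. \tag{2}$$

ii) The disturbance is Lipschitz and $\|f(t)\|\le\delta$.

iii) The law is *admissible*, meaning $\|K\varphi(\sigma)\|\le1$ for all $\sigma$. For UVC this is $\|K\|\le1$.

After scaling the input and time, these assumptions cover every full-rank polytope and every bound on the control norm.

Let $T_r(\sigma_0)\in[0,\infty]$ be the time after which a solution remains at the origin. Our performance index is
$$\tau=\sup T_r(\sigma_0)/\|\sigma_0\|,$$
the supremum being over $\sigma_0\ne0$, $B$, $f$ and all solutions. The design in [1] tunes the gain to one $\sigma_0$, whereas our finite bounds concern the worst $\sigma_0$. Our impossibility results exclude global finite-time stability or LMI feasibility, so they apply to either formulation.

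By [1, Thm. 2 and (23)–(24)], if $P>0$ and $\mu,\rho>0$ satisfy
$$K^TB^TP+PBK+\mu^{-1}\delta^2I+\mu P^2+\rho P+\rho^{-1}I<0, \tag{3}$$
then UVC gives $T_r(\sigma_0)\le(\sigma_0^TP\sigma_0)^{1/2}$ for this $B$. Let $\tau_Q$ be the infimum of $\|P\|^{1/2}$ over all $(K,P,\mu,\rho)$ with $\|K\|\le1$ that satisfy (3) at every vertex. It is the best bound on $\tau$ that the quadratic design can certify.

The VSC and UVC synthesis LMIs [1, (12), (25)] are each feasible exactly when
$$B_iY+Y^TB_i^T<0\quad\text{for all } i \tag{4}$$
has a solution $Y$. Necessity follows from their first diagonal blocks, and sufficiency by scaling $Y$. The conditions of [2] also imply (4).

*Remark 1:* The limits below come from the structure of the controller. Following the min–max idea of [4], let $w$ be the point of least norm in $\{B^T\sigma:B\in\mathbb B\}$ and put $u=-w/\|w\|$. Then $\sigma^TBu\le-\|w\|\le-\|\sigma\|/\kappa$. An unrestricted feedback therefore achieves $\tau\le1/(\kappa^{-1}-\delta)_+$ on every plant considered here.

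## III. Over-Actuated Systems

Throughout, let
$$c=2\kappa^{-2}-1.$$
We first establish what the quadratic design guarantees, for any $m\ge n$.

**Theorem 1.** *Let $c_n=c+(1-c)/(n+2)$. Every $\kappa$-conditioned polytope satisfies $\tau_Q\le1/(c_n-\delta)_+$. Moreover, (4) is feasible whenever $\kappa^2<2+2/n$.*

*Proof.* Define
$$c_*=\max_{\|K\|\le1}\ \min_{i,\ \|p\|=1}\ (-p^TB_iKp).$$
By the minimax theorem, there is a finitely supported random pair $(p,B)$, formed by a unit vector and a vertex, such that $\mathbf E[-p^TBKp]\le c_*$ for all $\|K\|\le1$.

Put $\Sigma=\mathbf E\,pp^T$ and $\ell=p^T\Sigma^\dagger p$, where $\Sigma^\dagger$ is the pseudoinverse. Then $pp^T\le\ell\Sigma$ and $0<\mathbf E\ell\le n$. Let $\bar B=\mathbf E[\ell B]/\mathbf E\ell\in\mathbb B$ and
$$x=\mathbf E\|\bar B^Tp\|^2,\qquad y=\mathbf E\|B^Tp\|^2,\qquad z=\mathbf E\,p^TB\bar B^Tp.$$
We have $x,y\le1$, and the choice $K=-\bar B^T$ gives $z\le c_*$. Since $\bar B$ is the $\ell$-weighted mean,
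$$x+y-2z\le\mathbf E\big[\ell\operatorname{tr}\big((B-\bar B)^T\Sigma(B-\bar B)\big)\big]=\mathbf E\big[\ell\big(\operatorname{tr}(B^T\Sigma B)-x\big)\big]\le n(1-x).$$
Hence $(n+1)(x+y)\le2n+2z$. Applying (2) to $(B+\bar B)/2$ gives $x+y+2z\ge2(1+c)$. Together these yield $(n+2)z\ge(n+1)c+1$, so $c_*\ge c_n$.

Take a maximizing $K$. If $\kappa^2<2+2/n$, then $c_n>0$ and $Y=K$ solves (4). If $c_n>\delta>0$, choose $T>1/(c_n-\delta)$, $P=T^2I$, $\rho=1/T$ and $\mu=\delta/T^2$. The left side of (3) is at most $2T(1-(c_n-\delta)T)I<0$. For $\delta=0$, take $\mu>0$ small. ∎

**A family of rotations.** Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. Let $h_1,\dots,h_k$ be the orthonormal discrete cosine basis, whose entries have modulus at most $\sqrt{2/k}$. For $1\le j\le k$ set $(p_j,\epsilon_j)=(e_j,1)$ and $(p_{k+j},\epsilon_{k+j})=(h_j,-1)$. Then
$$\sum_{j=1}^{2k}p_jp_j^T=2I,\qquad\sum_{j=1}^{2k}\epsilon_jp_jp_j^T=0. \tag{5}$$
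Define $\vartheta\in[0,\pi/2]$ by
$$\cos\vartheta=\bar c_k:=\min\{1,(c+4/\sqrt k)_+\}.$$
Consider the unitary matrices $U_0=I$ and $U_j=I+(e^{\mathrm i\epsilon_j\vartheta}-1)p_jp_j^T$.

**Lemma 1.** *Every convex combination $U$ of $U_0,\dots,U_{2k}$ has its singular values in $[1/\kappa,1]$.*

*Proof.* The upper bound and the case $\vartheta=0$ are immediate. Otherwise put $z=e^{\mathrm i\vartheta}-1$ and write $U=I+zS_++\bar zS_-$, where $S_\pm=\sum_{\epsilon_j=\pm1}\lambda_jp_jp_j^T$.

The matrix $\tilde U=I+z(S_++S_-)$ is normal, with eigenvalues on the chord from $1$ to $e^{\mathrm i\vartheta}$. Thus $\tilde U^*\tilde U\ge\frac12(1+\cos\vartheta)I$. Expanding,
$$U^*U-\tilde U^*\tilde U=\bar z(\bar z-z)S_+S_-+z(z-\bar z)S_-S_+.$$
Here $|z|\,|z-\bar z|\le2\sqrt2$ and
$$\|S_+S_-\|\le\operatorname{tr}S_+\operatorname{tr}S_-\sqrt{2/k}\le\tfrac14\sqrt{2/k}.$$
The difference therefore has norm at most $2/\sqrt k$, and $U^*U\ge\frac12(1+c)I=\kappa^{-2}I$. ∎

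**Theorem 2.** *Let $m>n$, $k=\min\{n,m-n\}$ and $\kappa\ge1$. There is a $\kappa$-conditioned polytope with at most $2k+1$ vertices on which every admissible law (1) satisfies*
$$\tau\ge1/(\bar c_k-\delta)_+.$$
*If $c+4/\sqrt k\le0$, then for every $K$ some $B\in\mathbb B$ makes $BK$ singular. In that case no law (1) is robustly globally stabilizing, even with $\delta=0$ and any control bound.*

*Proof.* Pad $p_j$ with zeros to obtain $p_j\in\mathbb R^n$ and $q_j\in\mathbb R^{m-n}$. Take $B_0=[\,I\ \ 0\,]$ and
$$B_j=\big[\,I-(1-\cos\vartheta)p_jp_j^T\quad\ \epsilon_j\sin\vartheta\,p_jq_j^T\,\big]. \tag{6}$$
For $x=(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$, convex combinations with the same weights satisfy $\|B^Tx\|^2=\|Ux'\|^2+\|x''\|^2$. Lemma 1 gives (2).

Fix $K$. We claim that some $B\in\mathbb B$ and some unit vector $p$ satisfy
$$|p^TBu|\le\bar c_k\|u\|\qquad\text{for all }u\in\operatorname{range}K. \tag{7}$$
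If some $BK$ is singular, take a left null vector. Otherwise let $R=K(B_0K)^{-1}$. Its upper block is $I$, and we call its lower block $R_2$. Then
$$B_0Rp_j=p_j,\qquad B_jRp_j=d_jp_j,\qquad d_j=\cos\vartheta+\epsilon_j\sin\vartheta\,q_j^TR_2p_j.$$
Nonsingularity on the segment from $B_0$ to $B_j$ forces $d_j>0$. By (5), the average of the $d_j$ is $\bar c_k$. This is impossible when $\bar c_k=0$, which proves the singularity assertion.

When $\bar c_k>0$, choose $j$ with $d_j\le\bar c_k$. Since $\|Rp_j\|\ge1$, the restriction of $B_j$ to $\operatorname{range}K$ has least singular value at most $\bar c_k$. This restriction maps between two $n$-dimensional spaces, so its adjoint has the same singular values. This proves (7).

Finally, take $\sigma_0=p$ and $f=\delta p$. Filippov regularization keeps the input in the unit ball of $\operatorname{range}K$, so
$$p^T\sigma(t)\ge1-(\bar c_k-\delta)t.$$
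If $p^TBK=0$ and $f=0$, then $p^T\sigma$ is constant whatever the control bound. ∎

**The minimax reaching time.** For $\delta<c$, Theorems 1 and 2 give
$$\frac1{c-\delta+4/\sqrt k}\ \le\ \sup_{\mathbb B}\ \inf_{K,\varphi}\ \tau\ \le\ \sup_{\mathbb B}\ \tau_Q\ \le\ \frac1{c-\delta}. \tag{8}$$
The suprema are over $\kappa$-conditioned polytopes in $\mathbb R^{n\times m}$, and the infimum is over admissible laws. The two ends agree as $k\to\infty$, even if the redundant inputs are a vanishing fraction of all inputs. For $\kappa>\sqrt2$, the second assertion of Theorem 2 applies to all large $k$.

*Remark 2:* Relation (8) is a multivariable, minimax counterpart of the scalar exactness found in [1, Remark 2]. The lower bound uses only that $u(t)$ lies in the unit ball of a fixed $n$-dimensional subspace. It remains valid if $\varphi$ is dynamic, adaptive, or given the true $B$.

## IV. Square Systems

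Now let $m=n$. We first show that the quadratic design has the same limit as before.

**Theorem 3.** *Let $m=n=2k$ and $\kappa\ge1$. There is a $\kappa$-conditioned polytope, generated by $I$ and $n$ plane rotations, for which $\tau_Q\ge1/(\bar c_k-\delta)_+$. If $c+4/\sqrt k\le0$, then (4) is infeasible.*

*Proof.* Let $B_j$ be $U_j$ acting on $\mathbb C^k=\mathbb R^n$, and let $\Pi_j$ project onto the real plane $\mathbb Cp_j$. Lemma 1 gives (2), and (5) gives
$$\sum_j\Pi_j=2I,\qquad\sum_j\Pi_jB_j=2\bar c_kI.$$
If $\bar c_k=0$, then $\sum_j\operatorname{tr}(\Pi_jB_jY)=0$ for every $Y$, which excludes (4).

Suppose (3) holds at all vertices, with $\|K\|\le1$. Put $Z=P^{-1}$ and $T=\|P\|^{1/2}$. We have
$$\mu^{-1}\delta^2Z^2+\mu I\ge2\delta Z,\qquad \rho Z+\rho^{-1}Z^2\ge2Z^{3/2}\ge2Z/T.$$
Multiplying (3) by $Z$ on both sides therefore gives
$$B_jKZ+ZK^TB_j^T+2(\delta+1/T)Z<0.$$
Take the trace against $\Pi_j$ and sum over $j$. This yields $(\delta+1/T)\operatorname{tr}Z<-\bar c_k\operatorname{tr}(KZ)\le\bar c_k\operatorname{tr}Z$. ∎

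### A. A gain beyond the LMI threshold

The gain will have many time scales, assigned to random subspaces. A low-rank perturbation then sees only their average, which is the following scalar function.

**Lemma 2.** *For each $\kappa\ge1$ there are $d=O(\kappa^2)$ positive weights $w_j$ with sum one, and frequencies $\omega_j>0$ with $\max\omega_j/\min\omega_j=O(2^{\pi\kappa})$, such that for $\operatorname{Re}s\ge0$ the value*
$$g(s)=\sum_jw_j\frac{\omega_j}{s+\omega_j}=x+\mathrm iy$$
*satisfies $0\le x\le1$ and $|y|\le\max\{x,1-x\}/(\kappa+2)$.*

*Proof.* For an integer $J\ge3$ put $\gamma=\sqrt{(\ln2)/J}<1/2$. For $|j|\le J$ take $\omega_j=e^{\gamma j}$ and $w_j=e^{\gamma^2|j|}/W$. The normalizing sum is $W=2\gamma^{-2}+O(1)$.

Each fraction $\omega_j/(s+\omega_j)$ lies in the disc with diameter $[0,1]$, so $0\le x\le1$. At $s=0$ we have $y=0$. For $s\ne0$ put
$$v=\ln|s|,\qquad\psi=\tfrac12\exp(\gamma\min\{|v|,\gamma J\})\in[\tfrac12,1].$$
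From $|s+\omega_j|^2\ge|s|^2+\omega_j^2$ we obtain
$$\Big|\frac{\omega_j}{s+\omega_j}-\mathbf 1_{\{\gamma j>v\}}\Big|\le e^{-|\gamma j-v|},\qquad\Big|\operatorname{Im}\frac{\omega_j}{s+\omega_j}\Big|\le\frac1{2\cosh(\gamma j-v)}.$$

Since $w_j=O(\gamma^2)$, the first inequality gives $x=\sum_{\gamma j>v}w_j+O(\gamma)$. Summing the geometric series gives $x=\psi+O(\gamma)$ for $v\le0$, and $1-x=\psi+O(\gamma)$ for $v\ge0$.

Next, $w_j\le(2\psi/W)e^{\gamma|\gamma j-v|}$. The function $\chi(t)=e^{\gamma|t|}/(2\cosh t)$ has integral $\pi/2+O(\gamma)$ and total variation $O(1)$. Hence $\gamma\sum_{j\in\mathbb Z}\chi(\gamma j-v)=\pi/2+O(\gamma)$, uniformly in $v$. The second inequality now gives
$$|y|\le\frac{\pi\gamma}2(1+C_1\gamma)\max\{x,1-x\}$$
for an absolute constant $C_1$.

Choose the least $J\ge3$ with $1/\gamma\ge\pi(\kappa+2)/2+C_1$. The required bound on $y$ follows, and $1/\gamma=\pi\kappa/2+O(1)$. Thus $d=2J+1=O(\kappa^2)$, and the frequency ratio is $e^{2\gamma J}=2^{2/\gamma}=O(2^{\pi\kappa})$. ∎

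**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\mathbb B\subset\mathbb R^{n\times n}$ be $\kappa$-conditioned. Suppose that, for some $B_0\in\mathbb B$ and $r\ge1$,*
$$\operatorname{rank}(B_i-B_0)\le r\ \text{ for all } i,\qquad n\ge Cr^2\kappa^{12}\ln(2r\kappa N). \tag{9}$$
*Put $\Theta=C\kappa^72^{\pi\kappa}$. Then some UVC gain with $\|K\|\le1$ achieves $\tau\le\Theta$ for all $\delta\le1/\Theta$.*

*Proof.* Rescale the frequencies of Lemma 2 so that the largest is $1/\kappa$, and call the smallest $\underline\omega$. Fix $B\in\mathbb B$ and $\operatorname{Re}s\ge0$. Write $g(s)=x+\mathrm iy$, $D=B-B_0$ and $\Delta=DB_0^{-1}$, so that $\|\Delta\|\le2\kappa$.

*Step 1: the scalar loop.* The matrix $B_x=B_0+xD$ belongs to $\mathbb B$. Since $xD=B_x-B_0$ and $(1-x)D=B-B_x$, every $z\in\mathbb C^n$ satisfies
$$\max\{x,1-x\}\|Dz\|\le\|B_xz\|+\|z\|\le(\kappa+1)\|B_xz\|.$$
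Lemma 2 gives $\|(B_x+\mathrm iyD)z\|\ge\|B_xz\|/(\kappa+2)$. As $I+g\Delta=(B_x+\mathrm iyD)B_0^{-1}$,
$$\|(I+g\Delta)^{-1}\|\le\kappa(\kappa+2)\le3\kappa^2. \tag{10}$$

*Step 2: the gain.* Split $\mathbb R^n$ into uniformly random orthogonal subspaces of dimensions $n_j$, where $|n_j-w_jn|\le1$. Let $\Pi_j$ be their projections.

Choose orthonormal bases of the row and column spaces of each $\Delta_i=(B_i-B_0)B_0^{-1}$. These contain at most $2rN$ vectors in total. For a unit vector $p$, the quantity $p^T\Pi_jp$ is a 2-Lipschitz function of a uniform unit vector and has mean $n_j/n$. Lévy's inequality, polarization and a union bound give a splitting for which
$$|p^T(\Pi_j-w_jI)p'|\le\varepsilon=O\Big(\sqrt{\ln(2r\kappa N)/n}\Big)$$
for all $j$ and all chosen vectors $p,p'$. Set
$$L=\sum_j\omega_j\Pi_j,\qquad K=-B_0^{-1}L.$$
This gain does not depend on $B$ or $s$, and $\|K\|\le1$.

Put $M=L(sI+L)^{-1}$ and
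$$E=M-gI=\sum_j\frac{\omega_j}{s+\omega_j}(\Pi_j-w_jI).$$
Then $\|M\|\le1$, $\|E\|\le2$ and $\|\Delta_iE\Delta_{i'}\|\le4\kappa^2rd\varepsilon$. Taking convex combinations and using (9) with $C$ large, we get $\|\Delta E\Delta\|\le1/(6\kappa^2)$.

*Step 3: the resolvent.* If $v=(I+\Delta M)z$, then
$$(I+g\Delta)z=v-\Delta Ev+\Delta E\Delta Mz.$$
By (10), $\|z\|\le3\kappa^2(1+4\kappa)\|v\|+\|z\|/2$. Hence $\|z\|\le\Gamma\|v\|$ with $\Gamma=30\kappa^3$. Since $sI-BK=(I+\Delta M)(sI+L)$,
$$\|(sI-BK)^{-1}\|\le\Gamma/|s+\underline\omega|,\qquad\operatorname{Re}s\ge0. \tag{11}$$

*Step 4: the reaching time.* Let $\rho=\underline\omega/\Gamma$ and $A=BK+\rho I/2$. By a Neumann series, $A$ is Hurwitz and its resolvent satisfies (11) with $2\Gamma$ in place of $\Gamma$. Let $P>0$ solve $A^TP+PA=-2\rho^{-1}I$. Parseval's identity gives
$$\|P\|\le\frac1{\pi\rho}\int_{-\infty}^{\infty}\frac{4\Gamma^2\,d\omega}{\omega^2+\underline\omega^2}=\frac{4\Gamma^3}{\underline\omega^2}.$$
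With $\mu=\delta/\|P\|$, the left side of (3) is at most $(2\delta\|P\|-\rho^{-1})I$. This is negative for $0<\delta<\underline\omega/(8\Gamma^2)$. For $\delta=0$, take $\mu$ small.

Applying (3) separately to each $B$ gives $\tau\le2\Gamma^{3/2}/\underline\omega$. Since $1/\underline\omega=O(\kappa2^{\pi\kappa})$, the theorem follows. ∎

*Remark 3:* Let $\mathbb B$ be any $\kappa$-conditioned square polytope. Add integrators $\dot z=u'$ to the controller and apply UVC to $(\sigma,z)$. The extended input matrix is $\operatorname{diag}(B,I)$, and (9) holds with $r=n$ after $O(n^2\kappa^{12}\ln(2n\kappa N))$ additions. With this extension, the rank assumption of [1] alone ensures robust finite-time stabilization for small $\delta$. The Lyapunov function is still quadratic, but it depends on $B$.

### B. Optimality of the exponent

**Theorem 5.** *For every $\varepsilon>0$ there is $\kappa_0$ such that the following holds for each $\kappa\ge\kappa_0$ and all $n\ge n_0(\varepsilon,\kappa)$. Some $\kappa$-conditioned polytope in $\mathbb R^{n\times n}$ satisfies (9) with $r=2$ and $N\le n^{10}$, and on it every UVC gain with $\|K\|\le1$ has*
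$$\tau>2^{(\pi-\varepsilon)\kappa},$$
*even for $\delta=0$. This remains true after adding any number of integrators as in Remark 3, provided the whole extended gain has norm at most one.*

The plant will consist of several blocks. One kind of vertex forces the averaged response of each block to fall slowly with frequency over a certain range of values. A second kind prevents a block from falling ahead of its predecessor. The required logarithmic bandwidths then add up.

*Proof. Step 1: two-dimensional segments.* Observe that
$$\int_0^1\min\Big\{1,\frac\alpha{1-\alpha}\Big\}\frac{d\alpha}\alpha=2\ln2.$$
Using lower Riemann sums, choose $1>\alpha_0>\dots>\alpha_q>0$ and $1>b_1\ge\dots\ge b_q>0$ with
$$b_l<\frac{\alpha_l}{1-\alpha_l},\qquad \frac\pi2\sum_{l=1}^qb_l\ln\frac{\alpha_{l-1}}{\alpha_l}>(\pi-\varepsilon)\ln2.$$
Put $R_l=(1+\eta)/\alpha_l$ and $\alpha_l'=\alpha_{l-1}/(1+\eta)^3$. Fix $\eta>0$ so small that
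$$b_l(R_l-1+\eta R_l)\le1,\qquad\alpha_l'>\alpha_l,\qquad\frac\pi2\sum_lb_l\ln\frac{\alpha_l'}{\alpha_l}>(\pi-\varepsilon)\ln2. \tag{12}$$
These choices do not depend on $\kappa$.

For large $\kappa$, define the acute angles $\theta_l$ by $\sin\theta_l=1/(b_l(\kappa-1))$. A *type* $(l,l',t)$ is either $(l,l,\tan\theta_l)$ with $l\le q$, or $(l,l+1,\eta)$ with $l<q$. To each type attach
$$S=\begin{bmatrix}b_l&0\\0&b_{l'}\end{bmatrix},\qquad D=-R_l\begin{bmatrix}b_l&-t\sqrt{b_lb_{l'}}\\ t\sqrt{b_lb_{l'}}&b_{l'}\end{bmatrix}.$$

For large $\kappa$, all singular values of $S+\lambda D$, $0\le\lambda\le1$, lie in $[1/(\kappa-1),1]$. The upper bound follows from $t\le\eta$ and (12). For the first kind, both singular values equal $b_l|1-\lambda R_l(1+\mathrm it)|\ge b_l\sin\theta_l$. For the second kind, the compact segment does not depend on $\kappa$ and has determinant $b_lb_{l+1}[(1-\lambda R_l)^2+(\lambda R_l\eta)^2]>0$.

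*Step 2: the polytope.* Let $k=\lfloor n/q\rfloor$ and
$$B_0=\operatorname{diag}(b_1I_k,\dots,b_qI_k,I).$$
The last block holds the leftover coordinates and any added integrators. Its size plays no role below.

A *frame* of type $(l,l',t)$ is a matrix $V=[\,p\ \ p'\,]$ with orthonormal columns lying in blocks $l$ and $l'$, respectively. For a real matrix $G$, let $\operatorname{tr}_lG$ be the mean diagonal entry in block $l$, and put $\bar G=\operatorname{diag}(\operatorname{tr}_lG,\operatorname{tr}_{l'}G)$.

Draw $k^9$ independent uniform frames of each type. With probability tending to one:

- **(a)** $\|V_i^TV_j\|\le k^{-1/4}$ for all $i\ne j$.
- **(b)** For each type and every real $G$, the sample mean of $\|V^TGV-\bar G\|_F^2$ is $O(\|G\|^2/k)$.

Property (a) follows from Lévy's inequality and a union bound. For (b), Lévy's inequality shows that each entry of $V^TGV-\bar G$ has mean square $O(\|G\|^2/k)$, where for off-diagonal entries we first condition on $p$. The squared norm is a quadratic form in at most $4k^2$ entries of $G$, with bounded random coefficients. By Hoeffding's inequality, all sample means of these coefficients are within $k^{-4}$ of their expectations, with probability tending to one. The resulting error is at most
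$$k^{-4}\Big(\sum|G_{xy}|\Big)^2\le8\|G\|^2/k,$$
the sum being over those entries. This holds simultaneously for all $G$.

Fix frames satisfying (a) and (b). The polytope is generated by $B_0$ and the matrices $B_j=B_0+V_jD_jV_j^T$. Thus $r=2$, and for large $n$ we have $N\le n^{10}$ and (9). Since $B_0$ is symmetric and $B_0V_j=V_jS_j$, each vertex has norm at most one.

To verify the lower bound in (2), write $B=B_0+\sum\lambda_jV_jD_jV_j^T$ and note that $\|D_j\|\le2$. Let $X$ be the sum of the terms with $\lambda_j\le k^{-1/8}$. By (a),
$$\|X^TX\|\le4k^{-1/8}+4k^{-1/4}.$$
Fewer than $k^{1/8}$ frames remain, and their concatenation $W$ satisfies $\|W^TW-I\|\le k^{-1/8}$. Replacing $W$ by $W(W^TW)^{-1/2}$ makes these frames exactly orthogonal and moves each by at most $k^{-1/8}$. Each column stays in its block, because columns in different blocks are already orthogonal.

Consequently $B$ is within $O(k^{-1/16})$ of an orthogonal direct sum of matrices $S_j+\lambda_jD_j$ and a restriction of $B_0$. Its least singular value is at least $1/(\kappa-1)-O(k^{-1/16})$, which exceeds $1/\kappa$ for large $k$.

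*Step 3: passage to scalar functions.* Fix $\kappa$ and put $T=2^{(\pi-\varepsilon)\kappa}$. Suppose that, along a sequence $k\to\infty$, there are gains with $\|K\|\le1$ and $\tau\le T$.

With $f=0$, the time change $dt=\|\sigma\|\,d\nu$ turns UVC into a linear system. Therefore
$$\int_0^\infty\|e^{BK\nu}\sigma_0\|\,d\nu\le T\|\sigma_0\|.$$
Every $BK$ is thus Hurwitz, and $\|(sI-B_0K)^{-1}\|\le2T$ for $\operatorname{Re}s>0$. Define
$$G(s)=-K(sI-B_0K)^{-1},\qquad g_l(s)=b_l\operatorname{tr}_lG(s).$$
These functions are analytic and bounded by $2T$ in the right half-plane, and real on the positive axis. Since $B_0G=I-s(sI-B_0K)^{-1}$ and $\|B_0K\|\le1$,
$$|1-g_l(s)|\le2Ts\quad(s>0),\qquad|g_l(s)|\le\frac1{s-1}\quad(s>1). \tag{13}$$
The factorization $sI-BK=(I+(B-B_0)G)(sI-B_0K)$ shows that
$$\det(I_2+\lambda D_jV_j^TG(s)V_j)\ne0,\qquad0\le\lambda\le1,\ \operatorname{Re}s>0. \tag{14}$$

By (b), each type has a frame $V$ with $\int_1^2\|V^TG(s)V-\bar G(s)\|_F^2\,ds=O(T^2/k)$. By Montel's theorem, the functions $g_l$ and these $V^TGV$ converge locally uniformly along a subsequence. Keep the notation $g_l$ for the limits, which still satisfy (13). By the identity theorem, $V^TGV$ tends to $\operatorname{diag}(g_l/b_l,g_{l'}/b_{l'})$.

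For each $\lambda$, the limit of the determinant (14) tends to one as $s\to+\infty$. By Hurwitz's theorem it has no zeros. Substituting $\alpha=1/(\lambda R_l)$, we obtain for every type
$$(g_l-\alpha)(g_{l'}-\alpha)+t^2g_lg_{l'}\ne0,\qquad\alpha\ge1/R_l,\ \operatorname{Re}s>0. \tag{15}$$

*Step 4: consecutive blocks.* For real $s>0$, the left side of (15) is positive for large $\alpha$, hence for all $\alpha\ge1/R_l$. Suppose $g_l(s)=\alpha_l$ with $l<q$. Taking the second kind of type and $\alpha=\alpha_l/(1+\eta)$ gives $(1+\eta+\eta^2)g_{l+1}(s)>\alpha$. Thus
$$g_l(s)=\alpha_l\quad\Longrightarrow\quad g_{l+1}(s)\ge\alpha_{l+1}'. \tag{16}$$

*Step 5: the bandwidth of one block.* For the first kind of type, (15) says that $h=R_lg_l/\cos\theta_l$ takes its values in
$$\Omega=\mathbb C\setminus\{ye^{\pm\mathrm i\theta_l}:y\ge1\}.$$
Put $\beta=2\theta_l/\pi$ and $F(w)=w^\beta-w^{\beta-2}$ for $\operatorname{Re}w>0$. With $w=(1+z)/(1-z)$,
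$$F=4z(1-z)^{-\beta}(1+z)^{\beta-2},\qquad\frac zF\frac{dF}{dz}=\frac\beta2w+\Big(1-\frac\beta2\Big)w^{-1}.$$
The last expression has positive real part in the unit disc, so $F$ is univalent by the starlikeness criterion [12, Thm. 2.10].

The finite boundary values of $F$ are $F(\pm\mathrm iy)=e^{\pm\mathrm i\theta_l}(y^\beta+y^{\beta-2})$, $y>0$, and these lie outside $\Omega$. Also $F\to\infty$ as $w\to0$ or $w\to\infty$. Since $\Omega$ is connected and contains $F(1)=0$, it lies in the image of $F$. Moreover, $F$ maps $(0,\infty)$ onto $\mathbb R$.

Hence $w(s)=F^{-1}(h(s))$ maps the right half-plane into itself and is positive on the positive axis. The Schwarz–Pick lemma gives $w(s)/w(s')\le s'/s$ for $0<s<s'$.

Suppose in addition that $g_l(s)\ge\alpha_l'$ and $g_l(s')=\alpha_l$. From $h=w^\beta(1-w^{-2})$ we get $w(s)^\beta\ge h(s)$ and $w(s')^\beta\ge h(s')\ge1+\eta$. It follows that
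$$\Big(\frac{s'}s\Big)^\beta\ge\frac{h(s)}{h(s')}\big(1-w(s')^{-2}\big)\ge\frac{\alpha_l'}{\alpha_l}\big(1-(1+\eta)^{-2/\beta}\big). \tag{17}$$

*Step 6: adding the bandwidths.* Set $s_0=(1-\alpha_0)/(2T)$. By (13), $g_1(s_0)\ge\alpha_1'$, and each $g_l$ tends to zero at $+\infty$. Continuity and (16) give $s_0<s_1<\dots<s_q$ with $g_l(s_{l-1})\ge\alpha_l'$ and $g_l(s_l)=\alpha_l$. Again by (13), $s_q\le1+1/\alpha_q$.

Apply (17) on each interval, using $1/\beta=(1+o(1))\pi b_l\kappa/2$ as $\kappa\to\infty$. This gives
$$\ln T+\ln\frac{2(1+1/\alpha_q)}{1-\alpha_0}\ \ge\ \ln\frac{s_q}{s_0}\ \ge\ (1-o(1))\frac{\pi\kappa}2\sum_lb_l\ln\frac{\alpha_l'}{\alpha_l}.$$
The error term depends only on $\kappa$ and the constants of Step 1. Since $\ln T=(\pi-\varepsilon)\kappa\ln2$, this contradicts (12) for $\kappa\ge\kappa_0(\varepsilon)$. ∎

## V. Illustrative Examples

Both examples are analytic variants of the applications in [1].

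### A. Uncertain rotations

The visual servoing plant of [1] has an uncertain rotation in one known plane. Its polytope has $\kappa=\sqrt3$ and its LMIs are feasible, so individual plants may well exceed the worst-case threshold.

Now let the plane be uncertain too. Take the plant of Theorem 3 with $\kappa=3/2$ and even $n\ge2592$. Then $c+4/\sqrt k\le0$, and the vertices are the identity and $n$ quarter turns. The LMIs of [1] and [2] are infeasible. Nevertheless, $r=2$ and $N=n+1$. For all large $n$, Theorem 4 provides a constant UVC gain whose reaching time bound and disturbance margin do not depend on $n$.

### B. A vehicle with one reversed thruster

Take $m=2n$ and $\vartheta=\pi/2$ in (6), and put $H=[\,h_1\cdots h_n\,]$. Right multiplication by the orthogonal matrix $2^{-1/2}\begin{bmatrix}I&H\\-I&H\end{bmatrix}$ transforms the plant into
$$B=\Psi\operatorname{diag}(1-2\lambda_1,\dots,1-2\lambda_{2n}),\qquad\Psi=2^{-1/2}[\,I\ \ H\,],$$
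where $\lambda_j\ge0$ and $\sum\lambda_j\le1$. This is the actuator structure of the underwater vehicle in [1], with at most one thruster reversed at each vertex.

For $n=2$ there are four thrusters, with axes $45^\circ$ apart. At most two of their gains vanish at once, and any two axes are independent, so the rank assumption holds throughout the polytope. Yet the proof of Theorem 2 shows that every $K$ makes some $BK$ singular. The obstruction persists for all $n$, while the estimate in Lemma 1 gives $\kappa^2\le2+O(n^{-1/2})$ for large $n$.

## VI. Conclusions

With many states and redundant inputs, the quadratic UVC estimate of [1] is asymptotically minimax optimal among all laws (1), and $\sqrt2$ is the exact dimension-free conditioning threshold. Improving this guarantee requires leaving the fixed input subspace imposed by $K$.

For square plants satisfying (9), UVC works at every conditioning level under small disturbances, and the optimal guaranteed reaching time is $2^{(\pi+o(1))\kappa}$. The dimension requirement in (9) is large and has not been optimized.

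Three questions are not settled here. The first is the exact LMI threshold in fixed dimension, where our lower and upper corrections are of order $1/n$ and $1/\sqrt k$. The second is the minimax time for one prescribed initial condition. The third is the conditioning threshold for constant UVC gains on square plants with unrestricted vertex rank and no added integrators.
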